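\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Network Control Under Hard Buffer Constraints: A Doubly Logarithmic Price for Not Knowing Future I.I.D.\ States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks in which $m$ buffers must stay between a minimum and a maximum level, and ask how much additional buffer space replaces perfect knowledge of the future. Network states are i.i.d.\ with a known law, and the observed state and the action determine the bounded buffer increments. We construct a convex cost function whose myopic policy either matches every prescient policy with buffers of size $b$, or comes within $\epsilon$ of the static optimum. Up to a factor polynomial in $m$, it needs buffers of size
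\[
b\log\log(1/\epsilon)+\log(1/\epsilon)\,(\log\log(1/\epsilon))^2 .
\]
No assumption is made on the topology or on the shape of the rate regions. The first term is necessary already for one buffer, whenever $32\log(1/\epsilon)\le b\le\epsilon^{-1/2}$. As an application, we obtain a policy that does not know the arrival rates and stabilizes all rates strictly inside the prescient service-constrained capacity region, with the enlarged buffers and $3\epsilon$ additional outage.
\end{abstract}

\section{Introduction}

The MaxWeight policy of Tassiulas and Ephremides \cite{TE} attains the capacity region of a queueing network from present information alone. This rests on unlimited buffers, in which the controller can wait for fluctuations to average out.

Applications often do not allow this. A playout buffer must neither run dry nor overflow. Kasparick and Wunder \cite{KW} express such service requirements as minimum and maximum buffer levels, and point out that they are hard to meet in multihop networks. They steer the buffers by a cost function, and their simulations show that the resulting queue outage depends strongly on which function is used. This leaves two questions open. Which cost function should be used, and how close can it come to the best performance that the constraints permit?

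With hard limits, the best performance depends on what the controller knows. A controller that foresees a long fade fills the buffers just before it, and uses its expensive actions only when they will really be needed. We take this \emph{prescient} controller as the benchmark, since it bounds what any scheme can achieve, with or without channel and traffic prediction.

\subsection{Contributions}

We assume i.i.d.\ states with a known law, and bounded increments that are known when the action is chosen. Write $\Lambda=\log(1/\epsilon)$ and $\lambda=\log\Lambda$.

First, we construct a cost function for every such network. With buffers of size $\mathrm{poly}(m)(b+\Lambda\lambda)\lambda$, its myopic policy is as good as every prescient policy with buffers of size $b$, or else within $\epsilon$ of the static optimum (Theorem~\ref{thm:main}).

Second, we show that size of order $b\lambda$ can be necessary when $32\Lambda\le b\le\epsilon^{-1/2}$ (Theorem~\ref{thm:lower}). For fixed $m$ and $32\Lambda\lambda\le b\le\epsilon^{-1/2}$, perfect prediction is therefore worth a factor $\Theta(\log\log(1/\epsilon))$ of buffer space in the worst case.

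Third, the proof gives a criterion that involves a single time slot and determines the required buffer size to the accuracy of Theorem~\ref{thm:main} (Theorem~\ref{thm:index}).

Finally, we add queues with unlimited storage. With the enlarged buffers and $3\epsilon$ additional outage, we obtain throughput optimality against the prescient benchmark (Theorem~\ref{thm:throughput}).

\subsection{Related Work}

Cost function based variants of MaxWeight are due to Meyn \cite{Meyn} and to Wunder, Zhou and Kasparick \cite{WZK,KW}. Results on finite buffers mostly compare with the static optimum. Buffers of order $1/\epsilon$ come within $\epsilon$ of it \cite{LMS}, and order $\log(1/\epsilon)$ suffices under a regularity assumption on the dual problem \cite{SN}. For power control over fading channels, a backlog of order $\epsilon^{-1/2}$ is necessary \cite{BG}. Our bound compares each network with its own prescient optimum, and its constants depend only on $m$.

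For arbitrary state sequences, Neely \cite{NeelyBook} comes within $\epsilon$ of a $T$-slot lookahead policy with queues of order $T/\epsilon$. Lu and de~Veciana \cite{LV} study channel prediction for video delivery. Spencer, Sudan and Xu \cite{SSX} show for an admission control queue that prediction reduces the \emph{mean} backlog by a logarithmic factor. Our result shows that its effect on a \emph{hard} limit is much smaller once that limit exceeds $\Lambda\lambda$. Bray \cite{Bray} determines the lookahead needed in an overloaded loss network.

Giving the online algorithm more resources than the benchmark is known as resource augmentation \cite{Rough}. The closest result in spirit is that of Brustle, Correa, D\"utting and Verdugo \cite{BCDV}: in the sale of a single item, a factor $\Theta(\log\log(1/\epsilon))$ more buyers is what it takes to come within $1+\epsilon$ of a prophet. We know of no published counterpart for coupled buffers.

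Our tools are the exponential test functions of Kingman \cite{Kingman}, the conjugate-function analysis of mirror descent \cite{BT}, Lipschitz envelopes \cite{RW}, John's ellipsoid \cite{John}, and virtual queues \cite{NeelyBook}.

\subsection{Organization}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:prelim} introduces prices and myopic policies. Section~\ref{sec:main} states the main results. Section~\ref{sec:cost} constructs the cost function and presents the example behind the lower bound. Section~\ref{sec:app} treats throughput optimality, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $x^+=\max\{x,0\}$. Logarithms are natural. Throughout, $0<\epsilon\le1/16$, so that $\lambda\ge1$. We write $X\lesssim X'$ if $X\le(2m)^cX'$ for an absolute constant $c$.

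For a convex function $R$ on $\R^m$ with subgradient $g$ at $v$, let
\[
D_R(v',v)=R(v')-R(v)-\ip{g}{v'-v}\ge0 .
\]
Bounds on $D_R$ are asserted for every choice of $g$. By the sum rule for subgradients, $D_{R+R'}=D_R+D_{R'}$ for suitable choices on the right.

\section{System Model}\label{sec:model}

There are $m$ constrained buffers. We measure each from its minimum level, so that $Q(t)\in[0,W]^m$. The positive integer $W$ is the \emph{window}, and $Q(0)=0$.

The states $S(t)$ are i.i.d.\ in an arbitrary measurable space. In slot $t$ the controller chooses an action $U(t)$ from a finite set. In state $s$, action $u$ has a running cost $f(s,u)$ and produces an increment $d(s,u)\in\R^m$. Both are measurable, $f$ is bounded, and $\|d\|\le1$. The queueing law is
\begin{equation}\label{eq:law}
Q(t+1)=Q(t)+d(S(t),U(t))-O(t),
\end{equation}
where $Q(t+1)$ is $Q(t)+d(S(t),U(t))$ clipped to $[0,W]^m$. Thus $O_i(t)>0$ is an overflow and $O_i(t)<0$ is an underflow. This \emph{outage} is charged
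\[
\omega(o)=\sum_i\big(c_i^+o_i^++c_i^-(-o_i)^+\big)=\max_{y\in Y}\ip{y}{o},\qquad Y=\prod_i[-c_i^-,c_i^+],
\]
with $c_i^\pm\ge0$. We choose the unit of cost so that $Y$ lies in the unit ball.

The multihop controlled random walks of \cite{KW,Meyn} correspond to $S=(B,A)$ and $d=Bu+A$, where $u\in\{0,1\}^l$ obeys the constituency constraints. Unlike \cite{KW}, we assume that $(B,A)$ is bounded and is observed before the action. We also enforce the limits and measure outage by its volume.

\subsection{Causal and Prescient Policies}

Policies may be randomized. A \emph{causal} policy chooses $U(t)$ from $S(0),\dots,S(t)$. A \emph{prescient} policy may use the entire state sequence. The cost of a policy is
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\{f(S(t),U(t))+\omega(O(t))\}.
\]
Let $J_c(W)$ and $J_p(W)$ be its infima over causal and prescient policies with window $W$.

\section{Preliminaries}\label{sec:prelim}

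A \emph{rule} $\pi$ is a randomized choice of action that depends on the current state only. The pairs $(\E_\pi f,\E_\pi d)$ form a compact convex set, being a continuous linear image of the weak-$*$ compact set of rules. For a \emph{price} $y\in Y$, put
\[
q_s(y)=\min_u\{f(s,u)+\ip{y}{d(s,u)}\},\qquad q(y)=\E\,q_S(y).
\]
These functions are concave and 1-Lipschitz. By the minimax theorem, the \emph{static optimum}
\[
J^*=\min_\pi\{\E_\pi f+\omega(\E_\pi d)\}=\max_{y\in Y}q(y)
\]
has a saddle point $(\pi^*,y^*)$. We have $J^*\le J_p(W)\le J_c(W)$; see \eqref{eq:slack} below. Let $V=Y-y^*$. This set contains $0$ and has diameter at most $2$.

Given a cost function $h:\R^m\to\R$, the \emph{myopic policy} is
\begin{equation}\label{eq:myopic}
U(t)\in\arg\min_u\big\{f(S(t),u)+h\big(Q(t)+d(S(t),u)\big)\big\}.
\end{equation}
Linearizing $h$ would give a MaxWeight rule with weights $\nabla h$. We keep the exact form. We design $h$ through its conjugate, because the window then becomes a Lipschitz constant.

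\begin{lemma}\label{lem:myopic}
Let $R$ be convex and $(W/2)$-Lipschitz on $\R^m$, and let
\begin{equation}\label{eq:h}
h(x)=\max_{v\in V}\big\{\ip{x-\tfrac W2\mathbf 1}{y^*+v}-R(v)\big\}.
\end{equation}
For each $x$ there are $v\in V$ and a subgradient of $R$ at $v$ such that, for all $z\in\R^m$,
\begin{equation}\label{eq:step}
h(x+z)-h(x)\le\max_{v'\in V}\{\ip{y^*+v'}{z}-D_R(v',v)\}.
\end{equation}
Suppose moreover that, for all $x$,
\begin{equation}\label{eq:drift}
\E\min_u\{f(S,u)+h(x+d(S,u))\}\le h(x)+J_0 .
\end{equation}
Then, from any buffer state, the expected cost of \eqref{eq:myopic} over $T$ slots is at most $TJ_0+\sqrt mW$.
\end{lemma}

\begin{proof}
Let $v$ attain \eqref{eq:h}. Some subgradient $g$ at $v$ satisfies $\ip{x-\frac W2\mathbf 1-g}{v'-v}\le0$ for all $v'\in V$. This gives \eqref{eq:step}.

The objective in \eqref{eq:h} is nondecreasing in $v_i$ if $x_i=W$, and nonincreasing if $x_i=0$. Hence some maximizer has price $c_i^+$ at every full buffer and $-c_i^-$ at every empty one. It follows that $h(Q(t+1)+O(t))\ge h(Q(t+1))+\omega(O(t))$. Now sum \eqref{eq:drift} over time and use that $h$ is 1-Lipschitz.
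\end{proof}

We also use John's theorem \cite{John}: every origin-symmetric convex body $\mathcal K\subset\R^m$ satisfies $\mathcal E\subset\mathcal K\subset\sqrt m\,\mathcal E$ for some origin-symmetric ellipsoid $\mathcal E$.

\section{The Value of Prediction}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Consider any network of Section~\ref{sec:model}, any window $b$, and any window
\begin{equation}\label{eq:W}
W\ge(2m)^c\,(b+\Lambda\lambda)\,\lambda .
\end{equation}
Then some convex cost function of the form \eqref{eq:h} satisfies \eqref{eq:drift} with $J_0=\max\{J_p(b),J^*+\epsilon\}$. In particular,
\[
J_c(W)\le\max\{J_p(b),\,J^*+\epsilon\}\le J_p(b)+\epsilon .
\]
\end{theorem}

So the causal policy loses nothing, unless the prescient one is already within $\epsilon$ of the static optimum. The factor $\lambda$ cannot be improved.

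\begin{theorem}\label{thm:lower}
Let $b$ be an integer with $32\Lambda\le b\le\epsilon^{-1/2}$. There is a network with one buffer and two actions such that $J^*=0$ and $J_p(b)\le\epsilon$, whereas $J_c(W)\ge2\epsilon$ for every window $W\le b\lambda/128$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:example}.
\end{proof}

The proof of Theorem~\ref{thm:main} uses the prescient policy only through one inequality, which concerns two prices and a single slot.

\begin{definition}\label{def:adm}
Let $\gamma>0$. A number $\beta\ge0$ is \emph{$\gamma$-admissible} if, for all $y,y'\in Y$ and $\theta>0$,
\begin{equation}\label{eq:adm}
\E\,e^{\theta(q_S(y)-q_S(y'))}\le1+\theta\,e^{\theta\beta\|y-y'\|}\big(J^*+\gamma-q(y')\big).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:index}
Consider a network of Section~\ref{sec:model}, and let $\gamma\ge\epsilon$.
\begin{enumerate}
\item[(a)] If $J_p(b)\le J^*+\gamma$, then $\sqrt m\,b+1$ is $\gamma$-admissible.
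\item[(b)] If $\beta_0$ is $\gamma$-admissible, there is a convex $R$ with Lipschitz constant $\lesssim(\beta_0+\Lambda\lambda)\lambda$ for which \eqref{eq:h} satisfies \eqref{eq:drift} with $J_0=J^*+\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:converse}, and part (b) in Section~\ref{sec:design}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:index} with $\gamma=\max\{J_p(b)-J^*,\epsilon\}$, and then Lemma~\ref{lem:myopic}.
\end{proof}

\begin{remark}
Let $W_c(\epsilon)$ and $W_p(\epsilon)$ be the smallest windows at which $J_c$ and $J_p$ are within $\epsilon$ of $J^*$. Let $\beta(\epsilon)$ be the infimum of the $\epsilon$-admissible numbers. Theorem~\ref{thm:index} gives
\[
\frac{\beta(\epsilon)-1}{\sqrt m}\le W_p(\epsilon)\le W_c(\epsilon)\lesssim(\beta(\epsilon)+\Lambda\lambda)\,\lambda .
\]
Buffers can thus be dimensioned, to this accuracy, without solving a dynamic program.
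\end{remark}

\section{Cost-Function Choice}\label{sec:cost}

Fix $\gamma\ge\epsilon$ and a $\gamma$-admissible $\beta_0$. Put
\[
L=\log(3\sqrt m/\epsilon)\lesssim\Lambda,\qquad N=\lceil\log L\rceil+1\lesssim\lambda,\qquad\beta=\beta_0+L .
\]
Then $\beta$ is admissible too, $N\ge3$, and $L\le\min\{\beta,e^N\}$.

We split each increment into a reference noise and a correction. Draw $u^*$ from $\pi^*$ given $S$, and let
\[
\xi=d(S,u^*)-\E_{\pi^*}d,\qquad\|z\|_\xi^2=\E\ip{\xi}{z}^2 .
\]
Thus $\E\xi=0$ and $\|\xi\|\le2$. The \emph{gain} of an action $u$ is the random affine function $a_u$ defined by
\begin{equation}\label{eq:gain}
f(S,u)+\ip{y^*+v}{d(S,u)}=q_S(y^*)+\ip{\xi}{v}-a_u(v).
\end{equation}
Its gradient has norm at most $3$. We write $a_\pi$ for the gain of an action drawn from the rule $\pi$. The saddle point property gives
\begin{equation}\label{eq:ref}
a_{u^*}(v)=-\ip{v}{\E_{\pi^*}d}\ge0\qquad(v\in V).
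\end{equation}
Finally, let
\[
G(v)=J^*+\gamma-q(y^*+v)=\gamma+\E\max_ua_u(v).
\]
This function is convex, and $G\ge G(0)=\gamma$ on $V$.

The function $R$ has to be curved enough for the available gain to pay for the noise, and flat enough to fit in the window. Prices range over about $L$ orders of magnitude, and a slope of $\beta$ for each would give a window $\beta L$. Inequality \eqref{eq:adm} says that, $\tau$ orders of magnitude above a nearby low point of $G$, a slope of $\beta/\tau$ per order suffices. Doubling $\tau$ then costs only $\beta$. With several buffers, the difficulty is that the relevant low point depends on the direction and on the scale. We let Lipschitz envelopes select it.

\subsection{Policy Design}\label{sec:design}

The first step replaces the set of all rules by a small subset.

\begin{lemma}\label{lem:rules}
There are orthonormal coordinates, scales $1\le M_1\le\dots\le M_m\le M_{m+1}:=e^L$, and a set $\Pi$ of $\lesssim N^2$ rules such that
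\[
F(v)=\gamma+\max_{\pi\in\Pi}\E\,a_\pi(v)
\]
has the following properties, for all $v,v'\in V$, $z\in\R^m$, and $\ell\in\{1,2,4,\dots\}$ with $\ell\le L$:
\begin{enumerate}
\item[(B1)] $F(v)\ge F(0)=\gamma$, and $|v_i|\le M_iF(v)$ for all $i\le m$;
\item[(B2)] $\|z\|_\xi^2\lesssim\beta\max_iz_i^2/M_i$;
\item[(B3)] $\|v-v'\|_\xi^2\lesssim(\beta/\ell)\,\|v-v'\|\,\big(F(v)+e^\ell F(v')\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:rules}.
\end{proof}

From now on, components of $v$ and $\xi$ refer to these coordinates. For $M>0$, define on $\R^m$ the envelope
\[
\rho_M(v)=\min_{\bar v\in V}\{MF(\bar v)+\|v-\bar v\|\}.
\]
It is positive, convex and 1-Lipschitz, and $\rho_M\le\rho_{M'}\le(M'/M)\rho_M$ for $M\le M'$. Put $r_i=\rho_{M_i}$. By (B1),
\begin{equation}\label{eq:env}
|v_i|\le r_i(v)\le M_iF(v)\qquad(v\in V,\ i\le m).
\end{equation}

We couple the envelopes by truncated relative entropies. For $\ell\ge1$, let
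\[
\Phi_\ell(p,p')=\max_{-\ell-1\le t\le1}\{(t+\ell+1)\,p+(e-e^t)\,p'\}.
\]
This function is convex and nondecreasing in both arguments. For convex 3-Lipschitz functions $p$ and $p'$, the \emph{link} $p\to p'$ with \emph{range} $\ell$ and \emph{weight} $w$ is the function $w\,\Phi_\ell(p(v),p'(v))$. It is convex, and its Lipschitz constant is at most $18w\ell$.

Let $K\ge1$ be a parameter. For $1\le i\le m$, let $L_i=\log(M_{i+1}/M_i)\le L$ and $r_i[\tau]=\rho_{M_ie^\tau}$. If $L_i>2N$, put $\tau_1=N$ and $\tau_{k+1}=\min\{2\tau_k,L_i-N\}$, and stop at $\tau_n=L_i-N$. Here $n\le2N$, and we suppress the dependence of $\tau_k$ and $n$ on $i$. Let $R_0$ be the sum of the following links, over all $i$ and $k$ that apply.

\begin{center}
\begin{tabular}{lllll}
\hline
Type & Link & Range & Weight & Present\\
\hline
coordinate & $v_i+2r_i\to3r_i$ & $2$ & $K\beta$ & always\\
direct & $r_i\to r_{i+1}$ & $2N$ & $K\beta$ & $L_i\le2N$\\
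entry & $r_i\to r_i[\tau_1]$ & $N$ & $K\beta$ & $L_i>2N$\\
shortcut & $r_i[\tau_1]\to r_i[\tau_k]$ & $N$ & $K\beta/N$ & $L_i>2N$, $k\le n$\\
doubling & $r_i[\tau_k]\to r_i[\tau_{k+1}]$ & $\tau_k$ & $K\beta/\tau_k$ & $L_i>2N$, $k<n$\\
exit & $r_i[\tau_n]\to r_{i+1}$ & $N$ & $K\beta$ & $L_i>2N$\\
terminal & $r_{m+1}\to2M_{m+1}\gamma$ & $1$ & $K\beta$ & once\\
\hline
\end{tabular}
\end{center}

The target of the terminal link is a constant function. Adding up range times weight shows that $R_0$ has Lipschitz constant $\lesssim K\beta N$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:noise}
For a suitable $K\lesssim1$ and all $v\in V$,
\[
\E\max_{v'\in V}\{\ip{\xi}{v'}-D_{R_0}(v',v)\}\le F(v)/2 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

Each rule in $\Pi$ creates some noise of its own. The slope needed to absorb it does not involve $\beta$.

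\begin{lemma}\label{lem:control}
For every rule $\pi$ there is a convex $R_\pi$ with Lipschitz constant $\lesssim\Lambda$ such that, for all $v\in V$,
\[
\E\max_{v'\in V}\{a_\pi(v)-a_\pi(v')-D_{R_\pi}(v',v)\}\le\tfrac14\big(\gamma+\E|a_\pi(v)|\big).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:control}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}(b)]
Let $R=R_0+\sum_{\pi\in\Pi}R_\pi$. Its Lipschitz constant is $\lesssim\beta N+\Lambda N^2\lesssim(\beta_0+\Lambda\lambda)\lambda$.

Fix $x$, take $v$ from Lemma~\ref{lem:myopic}, and let $\pi\in\Pi$ attain $F(v)$. By \eqref{eq:step} and \eqref{eq:gain}, every action $u$ satisfies
\begin{align*}
f(S,u)+h(x+d(S,u))-h(x)\le q_S(y^*)&+\max_{v'\in V}\{\ip{\xi}{v'}-D_{R_0}(v',v)\}\\
&+\max_{v'\in V}\{-a_u(v')-D_{R_\pi}(v',v)\}.
\end{align*}
Draw an action from $\pi$. Use it if its gain at $v$ is positive, and use $u^*$ otherwise. In the second case the last maximum is nonpositive, by \eqref{eq:ref}.

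Since $\E a_\pi(v)=F(v)-\gamma\ge0$, we have $\E|a_\pi(v)|\le2\E\{a_\pi(v)^+\}$. The maximum in Lemma~\ref{lem:control} is nonnegative, so the last maximum above has mean at most
\[
-\E\{a_\pi(v)^+\}+\tfrac14\big(\gamma+2\E\{a_\pi(v)^+\}\big)\le\tfrac34\gamma-\tfrac12F(v).
\]
By Lemma~\ref{lem:noise}, the whole right side has mean at most $J^*+\frac34\gamma$. The minimizing action does at least as well, which proves \eqref{eq:drift}.
\end{proof}

\subsection{Example: A Playout Buffer with a Backup Link}\label{sec:example}

We now prove Theorem~\ref{thm:lower}. In each slot, with probability $1/2$ each, a packet arrives ($d=1$) or a packet is demanded. A demand is served either from the buffer ($d=-1$, no cost) or over a backup link ($d=0$, at an observed cost $P$). Underflow costs $1$ and overflow is free. With $p_0=b\epsilon/8$, the law of $P$ is
\[
\Pr\{P<p\}=\frac4b\log\frac p{p_0}\qquad(p_0\le p\le1),
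\]
with the remaining mass at $1$. Always using the buffer has zero drift, so $J^*=0$.

\emph{A prescient policy.} Send a demand with cost $p$ over the backup link if it lies in a time interval in which the demands with cost at least $p$ outnumber the arrivals by more than $b$. In any interval, consider the cheapest demand that is served from the buffer. Since it was not diverted, the demands served from the buffer outnumber the arrivals in that interval by at most $b$. Hence an initially full buffer never underflows, and an initially empty one underflows at most $b$ times.

Consider the walk that steps up at demands with cost at least $p$, and down at arrivals. A demand with cost $p$ is diverted only if this walk, run forward or backward from it, reaches $b/2$. By the gambler's ruin formula, this has probability at most $2(1-\Pr\{P<p\})^{b/2}\le2(p_0/p)^2$. Therefore
\[
J_p(b)\le p_0^2\,\E\{1/P\}\le\frac{4p_0}b+p_0^2=\frac\epsilon2+\frac{b^2\epsilon^2}{64}\le\epsilon .
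\]

\emph{Causal policies.} Define $y_0=1$ and $y_{i+1}=\E\min\{P,y_i\}-4\epsilon$. This sequence decreases. While it is positive, put $z_i=\log(y_i/p_0)$. The assumptions on $b$ give $\sqrt\Lambda\le2+\Lambda/2\le z_0\le\Lambda$. If $z_i\ge1$, then
\[
\frac{y_{i+1}}{y_i}\ge1-\frac{4z_i}b-\frac{32e^{-z_i}}b\ge1-\frac{16z_i}b\ge\frac12 ,
\]
and so $z_{i+1}\ge z_i(1-32/b)\ge z_ie^{-64/b}$. By induction, $z_i\ge1$ and $y_{i+1}>0$ for all $i\le b\lambda/128$.

Let $W\le b\lambda/128$ and $\psi(i)=-(y_1+\dots+y_i)$. Suppose that $Q(t)=i$. On an arrival, $\psi(Q)$ falls by at most $y_{i+1}$. On a demand, the cost plus the change of $\psi(Q)$ is at least $\min\{P,y_i\}$. This includes $i=0$, where $y_0$ is the underflow cost. Under a causal policy, $S(t)$ is independent of $Q(t)$. So in every slot the expected cost plus the expected change of $\psi(Q)$ is at least
\[
\tfrac12\big(\E\min\{P,y_i\}-y_{i+1}\big)=2\epsilon .
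\]
Since $\psi(Q)$ is bounded, $J_c(W)\ge2\epsilon$. \hfill$\square$

\section{Application: Throughput Optimality Under Service Constraints}\label{sec:app}

We add any finite number of queues with unlimited storage, such as source queues. They follow the law
\[
Q'(t+1)=[Q'(t)+g(S(t),U(t))]^++A(t+1),\qquad Q'(0)=0 .
\]
Here $g$ is bounded and measurable. The arrivals $A(t)$ are nonnegative, i.i.d.\ and independent of the states, with mean $\alpha$ and finite variance. As in \cite{KW}, this law allows an empty queue to be served, so any queue whose underflow matters should be counted among the $m$ constrained buffers.

Let $\mathcal C(b,\eta)$ be the set of $\alpha$ for which some prescient policy with window $b$ satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,g(S(t),U(t))\le-\alpha,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,\omega(O(t))\le\eta .
\]
The first inequality is componentwise, and it is necessary for $\E Q'(t)=o(t)$.

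\begin{theorem}\label{thm:throughput}
Let $W$ satisfy \eqref{eq:W}, and let $\eta\ge0$. There is a causal policy with window $W$ that uses the law of $S$, but not $\alpha$, and has the following property. Whenever $\alpha+\delta\mathbf 1\in\mathcal C(b,\eta)$ for some $\delta>0$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|Q'(t)\|_1<\infty,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,\omega(O(t))\le\eta+3\epsilon .
\]
\end{theorem}

Note that $W$ depends neither on $\delta$ nor on the number of unlimited queues.

\begin{proof}
Introduce the virtual queue $X(t+1)=[X(t)+\omega(O(t))-\eta-3\epsilon]^+$, with $X(0)=0$. Divide time into frames of length $T_0=\lceil\sqrt mW/\epsilon\rceil$. At the start of a frame, set $z=\lceil Q'\rceil$ and $z_0=\lceil X\rceil+1$. During the frame, run the policy of Theorem~\ref{thm:main} for the running cost $f=\ip zg/z_0$.

For this cost, $J_p(b)\le\eta-\ip z{\alpha+\delta\mathbf 1}/z_0$. By Lemma~\ref{lem:myopic}, the expected cost of the frame is at most $T_0(J_p(b)+2\epsilon)$. Hence, conditionally on the past,
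\[
\E\sum_{\text{frame}}\big\{\ip z{g+A}+z_0(\omega(O)-\eta-3\epsilon)\big\}\le-T_0(\delta\|z\|_1+\epsilon z_0).
\]
Within the frame, $(Q',X)$ differs from $(z,z_0)$ by an amount with bounded second moment. So the expected change of $\|Q'\|^2+X^2$ over the frame is at most $C-2T_0(\delta\|Q'\|_1+\epsilon X)$, for a constant $C$. Summing over frames gives the first claim. It also gives $\E X(t)^2=O(t)$, and thus $\E X(t)=o(t)$, which implies the second claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

For networks with observed i.i.d.\ states, a myopic policy with a suitable convex cost function matches perfect prediction, to within $\epsilon$, after a small enlargement of the buffers. For a fixed number of constrained buffers and $32\Lambda\lambda\le b\le\epsilon^{-1/2}$, the worst-case enlargement is exactly of order $\log\log(1/\epsilon)$. We have not optimized the polynomial in $m$, and we do not know the best additive term in \eqref{eq:W}. Correlated states, and transmissions whose outcome is unknown at the time of the decision, are not covered.

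\appendices

\section{Proof of Theorem~\ref{thm:index}(a)}\label{app:converse}

Take a prescient policy with window $b$ and cost $J$. For $y\in Y$, put
\begin{equation}\label{eq:slack}
\chi_t(y)=f(S(t),U(t))+\omega(O(t))+\ip y{Q(t+1)-Q(t)}-q_{S(t)}(y).
\end{equation}
By \eqref{eq:law} and $\omega(o)\ge\ip yo$, we have $\chi_t(y)\ge0$. Its upper long-run mean is $J-q(y)$. In particular, $J\ge J^*$.

Fix $y,y'\in Y$ and let $B=\sqrt m\,b\|y-y'\|$. The variables $Z_t=q_{S(t)}(y)-q_{S(t)}(y')$ are i.i.d., and $|Z_t|\le\|y-y'\|$. Let $\tilde X_t$ be $\ip{y-y'}{Q(t)}$ minus the minimum of this linear form on $[0,b]^m$. Then $\tilde X_t\in[0,B]$, and
\[
\tilde X_{t+1}=\tilde X_t+Z_t-\chi_t(y')+\chi_t(y)\ge\tilde X_t+Z_t-\chi_t(y').
\]
We compare this process with a causal scalar queue. Let $X_0=0$, let $X_{t+1}$ be $X_t+Z_t$ clipped to $[0,B]$, and let $o_t=(X_t+Z_t-B)^+$. We claim that
\[
(X_{t+1}-\tilde X_{t+1})^++o_t\le(X_t-\tilde X_t)^++\chi_t(y').
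\]
If $X_t+Z_t<0$, the left side vanishes. Otherwise it equals $(X_t+Z_t-\tilde X_{t+1})^+$, because $\tilde X_{t+1}\le B$, and the claim follows. Thus $\sum_{t<T}o_t\le\sum_{t<T}\chi_t(y')$.

With $\beta=\sqrt m\,b+1$, we also have
\[
e^{\theta(X_t+Z_t)}\le e^{\theta X_{t+1}}+\theta e^{\theta\beta\|y-y'\|}o_t .
\]
Since $X_t$ is independent of $Z_t$, taking expectations and summing gives
\[
(\E e^{\theta Z_0}-1)\sum_{t<T}\E e^{\theta X_t}\le e^{\theta B}+\theta e^{\theta\beta\|y-y'\|}\sum_{t<T}\E\chi_t(y').
\]
If $\E e^{\theta Z_0}\le1$, then \eqref{eq:adm} is immediate. Otherwise, use $e^{\theta X_t}\ge1$, divide by $T$, and let $T\to\infty$. Letting $J$ tend to $J_p(b)$ gives \eqref{eq:adm}.

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

We first establish the three properties with $G$ in place of $F$.

\emph{Step 1: The variance bound.} Let $v\ne v'$ in $V$, $\Delta=v-v'$, and $1\le\ell\le L$. Put $Z=q_S(y^*+v)-q_S(y^*+v')$ and $\theta=\ell/(\beta\|\Delta\|)$. Then $|\theta Z|\le1$ and $\E Z=G(v')-G(v)$. Since $e^t\ge1+t+t^2/3$ for $|t|\le1$, inequality \eqref{eq:adm} gives
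\[
\E Z^2\le3(\beta/\ell)\|\Delta\|\big(G(v)+e^\ell G(v')\big).
\]
The function $\bar a=\max_ua_u$ is 3-Lipschitz and nonnegative on $V$, and its mean is at most $G$. Therefore
\[
\E(\bar a(v)-\bar a(v'))^2\le3\|\Delta\|\big(G(v)+G(v')\big).
\]
By \eqref{eq:gain}, $\ip\xi\Delta=Z+\bar a(v)-\bar a(v')$. As $\ell\le\beta$, we obtain
\begin{equation}\label{eq:var}
\|\Delta\|_\xi^2\le12(\beta/\ell)\|\Delta\|\big(G(v)+e^\ell G(v')\big).
\end{equation}

\emph{Step 2: The coordinates.} Let $\mathcal G=\{v\in V:G(v)\le2\gamma\}$. Apply John's theorem to the sum of $\mathcal G-\mathcal G$ and the ball of radius $\gamma$. Use the axes of the inner ellipsoid as coordinates. Let $\kappa_1\le\dots\le\kappa_m$ be its semiaxes, and put $M_i=\sqrt m\kappa_i/\gamma$. Since $\gamma/\sqrt m\le\kappa_i\le2+\gamma$, we have $1\le M_i\le e^L$.

By convexity, $\gamma v/G(v)\in\mathcal G$ for every $v\in V$. As $0\in\mathcal G$, this gives
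\begin{equation}\label{eq:coord}
|v_i|\le M_iG(v).
\end{equation}
Let $e_i$ be the $i$th unit vector. We can write $\kappa_ie_i=\Delta+z$ with $\Delta\in\mathcal G-\mathcal G$ and $\|z\|\le\gamma\lesssim\kappa_i$. By \eqref{eq:var} with $\ell=1$, we get $\kappa_i^2\|e_i\|_\xi^2\lesssim\beta\kappa_i\gamma$. Thus $\|e_i\|_\xi^2\lesssim\beta/M_i$, and the triangle inequality gives (B2). Let $K_0$ be a valid constant in (B2), with $12\le K_0\lesssim1$.

\emph{Step 3: The rules.} Write $G_\pi=\gamma+\E a_\pi$, so that $G=\max_\pi G_\pi$. The function $G_\pi(v)$ is affine in $v$ and affine in $(\E_\pi f,\E_\pi d)$. The minimax theorem therefore has two consequences for continuous concave $\varphi$.
\begin{itemize}
\item If $\varphi\le G$ on $V$, then $\varphi\le G_\pi$ on $V$ for a single rule $\pi$.
\item If $\varphi(v,v')\le G(v)+e^\ell G(v')$ on $V^2$, then $\varphi(v,v')\le G_\pi(v)+e^\ell G_{\pi'}(v')$ on $V^2$ for a single pair $(\pi,\pi')$.
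\end{itemize}
Put $\pi^*$ into $\Pi$, together with one rule for each function $\pm v_i/M_i$. By \eqref{eq:ref} and \eqref{eq:coord}, this ensures (B1).

Let $\phi$ range over the $2m$ linear forms given, with either sign, by the rows of $(\E\xi\xi^T)^{1/2}$. Then $\phi(z)^2\le\|z\|_\xi^2\le m\max_\phi\phi(z)^2$. For each dyadic $\ell\in[1,L]$, put $\kappa=K_0\beta/\ell$. By \eqref{eq:var}, every $t>0$ satisfies
\[
2t\,\phi(v-v')-t^2\kappa\|v-v'\|\le G(v)+e^\ell G(v').
\]
The left side is concave. Add the corresponding pair of rules to $\Pi$ for each $\phi$, each $\ell$, and each integer power $t$ of $2$ in
\[
\bigcup_{k\le m}(\kappa M_k)^{-1/2}\big[\tfrac12\ell^{-1/2},\,\ell^{1/2}\big].
\]
This adds $\lesssim N^2$ rules.

To check (B3), let $\Delta=v-v'\ne0$, and suppose that $\phi(\Delta)>0$ and
\[
\phi(\Delta)^2>\kappa\|\Delta\|\big(F(v)+e^\ell F(v')\big).
\]
Let $k$ maximize $\Delta_k^2/M_k$. By (B1) and (B2),
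\[
\kappa\|\Delta\||\Delta_k|/M_k<\phi(\Delta)^2\le\kappa\ell\Delta_k^2/M_k .
\]
Hence $\|\Delta\|/\ell<|\Delta_k|\le\|\Delta\|$. It follows that $t^*=\phi(\Delta)/(\kappa\|\Delta\|)$ lies in $(\kappa M_k)^{-1/2}[\ell^{-1/2},\ell^{1/2}]$. One of the selected values $t$ lies in $[t^*/2,t^*]$, and its pair of rules gives
\[
F(v)+e^\ell F(v')\ge\frac34\,\frac{\phi(\Delta)^2}{\kappa\|\Delta\|}.
\]
So this inequality holds for every $\phi$, which proves (B3).

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Fix $v\in V$ and a subgradient of $R_0$ at $v$, and split it into subgradients of the links. Functions without an argument are evaluated at $v$. For $v'\in V$, write $\hat p=p(v')/p(v)$. The constants hidden by $\lesssim$ do not depend on $K$.

We shall express $\ip\xi{v'}$ as a combination of such ratios. We then move each coefficient along links until it multiplies the constant function.

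\emph{Step 1: One link.} Call a link $p\to p'$ \emph{active} if $p'>0$ and $e^{-\ell}\le p/p'\le1$. Its \emph{capacity} is $C=wp$. For an active link, the maximum defining $\Phi_\ell$ is attained only at $t=\log(p/p')$. So $\Phi_\ell$ is differentiable there, with positive partial derivatives $t+\ell+1$ and $e-e^t$. By the chain rule for subgradients and the convexity of $p$ and $p'$, the divergence $D=D(v',v)$ of the link satisfies
\[
D\ge w\big[\Phi_\ell(p(v'),p'(v'))-(t+\ell+1)p(v')-(e-e^t)p'(v')\big].
\]
For $|z|\le1$, the value $t+z$ is allowed in the maximum. Hence $D\ge C[z\hat p-(e^z-1)\hat p']$. Now $e^z-1\le z+z^2$, and the targets of all our links are positive. Therefore
\begin{equation}\label{eq:link}
x\hat p-D\le(x+x^2/C)\,\hat p'\qquad\text{for }|x|\le C .
\end{equation}

Consider next a path of active links from $p$ to $p'$, and let $\Omega$ be the sum of their reciprocal capacities. If $|x|\Omega\le1/4$, then
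\begin{equation}\label{eq:path}
x\hat p-\sum_{\text{path}}D\le(x+4x^2\Omega)\,\hat p' .
\end{equation}
Indeed, by induction all intermediate coefficients lie in $[x,x+4x^2\Omega]$. They are then at most $2|x|\le1/(2\Omega)$ in absolute value, so \eqref{eq:link} applies at each step.

\emph{Step 2: The noise at each scale.} Let $P_i$ be the projection on the first $i$ coordinates. If $L_i\le2N$, put $s_i=r_i$. Otherwise put
\[
\sigma_k=r_i[\tau_k]/\tau_k,\qquad s_i=\min\{r_i,\sigma_1,\dots,\sigma_n\}.
\]
We claim that
\begin{equation}\label{eq:scale}
r_i\le\beta s_i,\qquad\|P_iv\|_\xi^2\lesssim\beta s_iF .
\end{equation}
The first inequality holds because $\tau_k\le L\le\beta$. For the second, (B2) and \eqref{eq:env} give $\|P_iv\|_\xi^2\lesssim\beta r_iF$. It remains to show that
\[
\|P_iv\|_\xi^2\lesssim\beta\rho F/\tau\qquad\text{for }N\le\tau\le L_i-N,\quad M=M_ie^\tau,\quad\rho=\rho_M(v).
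\]
Choose a dyadic $\ell\in(\tau/4,\tau/2]$. By (B1) and (B2), we have $\|P_iz\|_\xi^2\lesssim\beta M_iF(z)^2$ for every $z\in V$. If $F\le e^\ell\rho/M$, this already gives
\[
\|P_iv\|_\xi^2\lesssim\beta e^{\ell-\tau}\rho F\le\beta\rho F/\tau .
\]

Otherwise, let $\bar v$ attain $\rho_M(v)$, and put $\Delta=v-\bar v$. Then $\|\Delta\|\le\rho\le MF$ and $F(\bar v)\le\rho/M\le e^{-\ell}F$. Write
\[
P_iv=\Delta-(I-P_i)\Delta+P_i\bar v .
\]
Using (B3) for the first term and (B2) for the other two, we get
\begin{align*}
\|\Delta\|_\xi^2&\lesssim\beta\rho F/\ell,\\
\|(I-P_i)\Delta\|_\xi^2&\lesssim\beta\rho^2/M_{i+1}\le\beta e^{-N}\rho F,\\
\|P_i\bar v\|_\xi^2&\lesssim\beta M_iF(\bar v)^2\le\beta e^{-\tau}\rho F .
\end{align*}
Since $e^{-N}\le1/L\le1/\tau$, this proves \eqref{eq:scale}.

\emph{Step 3: The paths.} For each $i\le m$ we choose a path of active links from $r_i$ to $r_{i+1}$. If $L_i\le2N$, take the direct link. Otherwise, let $k^*$ be the largest $k$ with $\sigma_k\le N\sigma_1$. Take the entry link, the shortcut to $\tau_{k^*}$, the doubling links from there to $\tau_n$, and the exit link.

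The shortcut is active because
\[
r_i[\tau_1]\le r_i[\tau_{k^*}]\le\tau_{k^*}N\sigma_1=\tau_{k^*}r_i[\tau_1]\le e^Nr_i[\tau_1].
\]
The other links are active because $\rho_M\le\rho_{M'}\le(M'/M)\rho_M$. For $i=m$ we append the terminal link. It is active because $M_{m+1}\gamma\le r_{m+1}\le M_{m+1}\gamma+2$ and $M_{m+1}\gamma\ge3$.

The direct, entry, exit and terminal links have capacity at least $K\beta r_i$. The shortcut has capacity $K\beta\sigma_1$, and the first doubling link has capacity $K\beta\sigma_{k^*}$. There are at most $2N$ further doubling links, and each has capacity greater than $K\beta N\sigma_1$. So the sum $\Omega_i$ of the reciprocal capacities on path $i$ is at most $7/(K\beta s_i)$. By \eqref{eq:scale},
\begin{equation}\label{eq:res}
r_i\Omega_i\le7/K,\qquad\|P_iv\|_\xi^2\,\Omega_i\lesssim F/K .
\end{equation}
The paths depend on $v$ only, and no link is used twice.

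\emph{Step 4: Moving the noise along the paths.} Let $K\ge264m^2$ and $p_i=v_i+2r_i$. By \eqref{eq:env}, $r_i\le p_i\le3r_i$, so the coordinate links are active. We have $\xi_iv_i'=\xi_ip_i\hat p_i-2\xi_ir_i\hat r_i$. By \eqref{eq:link}, with $D$ the divergence of the $i$th coordinate link,
\[
\xi_iv_i'-D\le(\xi_iv_i+\zeta_i)\,\hat r_i,\qquad\zeta_i=\frac{\xi_i^2p_i}{K\beta}.
\]
Here $\zeta_i\le12r_i/K$. Also $\E\zeta_i\lesssim r_i/(KM_i)\le F/K$, by (B2) and \eqref{eq:env}.

Put $\zeta_{m+1}=0$ and $E_1=\zeta_1$. For $i\le m$, define
\[
x_i=\ip\xi{P_iv}+E_i,\qquad E_{i+1}=E_i+4x_i^2\Omega_i+\zeta_{i+1}.
\]
We show by induction that $E_i\le264\,m\,i\,r_i/K\le r_i$ for $i\le m$. Given this bound, $|x_i|\le3\sqrt m\,r_i$ by \eqref{eq:env}. Then \eqref{eq:res} gives $|x_i|\Omega_i\le1/4$ and $4x_i^2\Omega_i\le252\,m\,r_i/K$. As $r_i\le r_{i+1}$, the bound for $i+1$ follows.

We may thus apply \eqref{eq:path} to the paths $1,\dots,m$ in turn, with coefficients $x_1,\dots,x_m$. The last path ends at a constant function, and unused links have nonnegative divergence. So for every $v'\in V$,
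\begin{equation}\label{eq:final}
\ip\xi{v'}-D_{R_0}(v',v)\le\ip\xi v+E_{m+1}.
\end{equation}
Finally, $4x_i^2\Omega_i\le8\ip\xi{P_iv}^2\Omega_i+56E_i/K$, and $(1+56/K)^m\le2$. By \eqref{eq:res},
\[
\E E_{m+1}\le2\sum_{i\le m}\big(8\|P_iv\|_\xi^2\,\Omega_i+\E\zeta_i\big)\lesssim F/K .
\]
Choose $K\lesssim1$ so large that this is at most $F/2$. The right side of \eqref{eq:final} does not depend on $v'$, and $\E\xi=0$. The lemma follows.

\section{Proof of Lemma~\ref{lem:control}}\label{app:control}

Let $F_\pi(v)=\gamma+\E|a_\pi(v)|$, and let $\bar v$ minimize it over $V$. The norm $\nu(z)=\E|\ip{\nabla a_\pi}z|+\gamma\|z\|$ satisfies
\[
\nu(v-\bar v)\le F_\pi(v)+F_\pi(\bar v)\le2F_\pi(v)\qquad(v\in V).
\]
By John's theorem, there are an orthonormal basis $w_1,\dots,w_m$ and numbers $\delta_k>0$ such that $\delta_k|\ip{w_k}z|\le\nu(z)$ and $\nu(w_k)\le\sqrt m\,\delta_k$. In particular, $\delta_k\epsilon\le(3+\gamma)\epsilon\le4\gamma$. With $z_k=\ip{w_k}{v-\bar v}$, we therefore have
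\begin{equation}\label{eq:ctrl}
\delta_k(|z_k|+\epsilon)\le6F_\pi(v),\qquad\E\ip{\nabla a_\pi}{w_k}^2\le3\sqrt m\,\delta_k .
\end{equation}

Let $\psi$ be the continuously differentiable function with $\psi(0)=\psi'(0)=0$, with $\psi''(z)=1/(|z|+\epsilon)$ for $|z|<5$, and with $\psi''(z)=0$ for $|z|>5$. Put
\[
R_\pi(v)=K'\sum_k\psi(\ip{w_k}{v-\bar v}),\qquad K'=72m^{3/2}.
\]
Its Lipschitz constant is at most $K'\sqrt m\log(1+5/\epsilon)\lesssim\Lambda$.

Let $|z|\le2$ and $s=|z|+\epsilon$. Then $\psi''\ge1/(2s)$ on $[z-s,z+s]$. For $|t|\le K'/2$, the maximum of $t(z'-z)-K'D_\psi(z',z)$ over $z'\in\R$ is therefore attained in that interval, and it is at most $t^2s/K'$. Apply this to each $z_k$, with $t=-\ip{\nabla a_\pi}{w_k}\in[-3,3]$. By \eqref{eq:ctrl}, the expectation in the lemma is at most $18m^{3/2}F_\pi(v)/K'=F_\pi(v)/4$.

\end{document}
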